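# The Optimal Degree of Private Mixup in High Dimension

Claude

*Autonomous unpublished manuscript*

#### Abstract

Private mixup publishes noisy averages of $m$ records. A large degree $m$ erases the structure of the data, while a small one lets the privacy noise bury it. We ask how small $m$ can be for any private mechanism that has to reproduce the distribution of *noise-free* mixup. For well-conditioned log-concave data in dimension $d\ge m$, we determine the minimax Hellinger error under $\mu$-Gaussian differential privacy up to logarithmic factors. When $d^{q-1/2}\le\mu n\le d^{q+1/2}$ for an integer $q\ge2$, this error, truncated at one, is
$$\sqrt d\,m^{-(q-1)/2}+d^q\,m^{1-q/2}/(\mu n).$$
It is attained in polynomial time. In particular, polynomially many records suffice if and only if $m\ge d^{\Omega(1)}$. The proof rests on a structural fact: a sum of $m\ll d$ log-concave vectors can be far from Gaussian, but it is determined in total variation by about $\log d/\log m$ moments.

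## 1 Introduction

A private synthetic dataset can be published once and then used by any learner. The main obstacle is dimension. Even without privacy, estimating a log-concave density in total variation requires a sample size exponential in the dimension $d$.

DPMix (Lee et al., 2019) avoids density estimation by building on mixup (Zhang et al., 2018). It publishes noisy averages of $m$ random records. Li, Cao and Yuan Yao (2022) analyze a feature-level version, DPFMix, under Gaussian differential privacy (GDP). In their experiments, the accuracy of noise-free mixup decreases with $m$, while the privacy noise ruins small $m$. They locate the resulting "sweet spot" by minimizing an upper bound for least squares in fixed dimension.

Their analysis leaves open how much mixing is forced by privacy itself, and how much by the particular mechanism. The gap could be large. The noise in DPFMix exceeds the signal unless $m$ is nearly $d$. The other obvious route, a Gaussian fitted to a private mean and covariance, also requires $m\gtrsim d$.

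In this paper, we answer the question for well-conditioned log-concave data. The target is the whole distribution of noise-free mixup of degree $m$. A release close to this target serves every downstream learner as well as non-private mixup does.

On the algorithmic side, every degree $m=d^a$ with $a>0$ can be reached with polynomially many records and in polynomial time. We prove that the score function of a mixture is close to a low-degree polynomial, even when $m\ll d$. A few privately estimated cumulants determine this polynomial, and a diffusion turns it into records.

On the side of limits, a fingerprinting attack shows that no $\mu$-GDP mechanism does better, apart from logarithmic factors. Together, the two results identify the optimal degree. For example, $m^*=d^{1/(q-1)+o(1)}$ when $\mu=1$, $n=d^q$ and $q\ge3$. If $m=d^{o(1)}$, then even one mixed record cannot be generated privately from polynomially many inputs.

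## 2 Noise-Free Mixup with Gaussian Differential Privacy

This section presents the mechanism and its guarantees.

Throughout, $d\ge3$, $|\cdot|$ is the Euclidean or Frobenius norm, and $C,c$ are positive universal constants. Let $\mathcal L_d$ be the class of log-concave laws on $\mathbb R^d$ with $|\mathbb EX|\le\sqrt d$ and $I\preceq\operatorname{Cov}X\preceq8I$. The *mixup law* $P_m$ is the law of
$$S=m^{-1/2}(X_1+\dots+X_m),\qquad X_i\sim P\ \text{i.i.d.}$$
Dividing $S$ by $\sqrt m$ gives the usual average.

We measure error in the Hellinger distance, $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The $j$-th moment and cumulant tensors of $P$ are denoted by $M_j$ and $\kappa_j$. The space $\mathcal V_k$ consists of the vector fields on $\mathbb R^d$ whose components are polynomials of degree at most $k$.

---

**Algorithm 1** Generating mixup records from private cumulants

**Input:** records $x_1,\dots,x_n$, degree $m$, order $q\ge2$, budget $\mu$, radius $R$, precision $\sigma\in(0,1]$, number of steps $N$.

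*Estimation (run once).*

1. **Clip:** $\bar x_i=x_i/\max(1,|x_i|/R)$.
2. **Average and perturb:** for each $j\le q$, add independent Gaussian noise of standard deviation $2\sqrt qR^j/(\mu n)$ to every entry of $\frac1n\sum_i\bar x_i^{\otimes j}$. Symmetrize to obtain $\hat M_j$.
3. **Convert** $\hat M_1,\dots,\hat M_q$ into $\hat\kappa_1,\dots,\hat\kappa_q$ by the moment–cumulant formula.

*Generation (run for each released record).* Put $k=q-1$, $\ell=\log(1+\sigma^{-2})$, $t_i=e^{i\ell/N}-1$ and $\delta_i=t_{i+1}-t_i$.

4. **Fit scores:** for $t=t_1,\dots,t_{N-1}$ and $\rho=t/(1+t)$, define on polynomials
$$L_tF=\Big[\exp\Big(\sum_{j=1}^q\frac{\rho^{j/2}m^{1-j/2}}{j!}\langle\hat\kappa_j,\nabla^j\rangle+\frac{1-\rho}2\langle I,\nabla^2\rangle\Big)F\Big](0).$$
Let $\hat u_t\in\mathcal V_k$ solve the linear system
$$L_t\big[\langle\hat u_t,w\rangle+\operatorname{div}w\big]=0\quad\text{for all }w\in\mathcal V_k.$$
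If there is no unique solution, set $\hat u_t=0$.
5. **Define drifts:** let $f_0=\sqrt m\,\hat\kappa_1$ and $f_t(z)=\rho^{-1/2}\big(y+(1-\rho)\hat u_t(y)\big)$, where $y=z/\sqrt{t(1+t)}$.
6. **Diffuse:** start from $z_0=0$ and set $z_{i+1}=z_i+\delta_if_{t_i}(z_i)+\mathcal N(0,\delta_iI)$.

**Output:** $z_N/t_N$. Its law given the $\hat\kappa_j$ is the *generator* $\hat Q$.

---

Unless stated otherwise, we use
$$\Lambda=q\log(nd),\qquad R=C_0\sqrt d\,\Lambda,\qquad\sigma=d^{-2q},\qquad N=\lceil\ell\rceil d^q,$$
where $C_0$ is a large constant. Estimation then takes $n(qd)^{O(q)}$ arithmetic operations, and each record takes $(qd)^{O(q)}$. We discuss three ingredients in turn.

**Gaussian differential privacy:** A mechanism is $\mu$-GDP if its outputs on two datasets that differ in one record are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). In Algorithm 1 the data enter only through the noisy moments of step 2. Any number of records can therefore be released. Define
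$$\varepsilon_q=\frac{\sqrt d}{m^{(q-1)/2}}+\frac{d^q}{\mu n\,m^{q/2-1}}.\tag{1}$$

**Theorem 2.1.** *Algorithm 1 is $\mu$-GDP on all datasets. Suppose $\mu\le1$ and the records are i.i.d. from $P\in\mathcal L_d$. Then, with probability at least $0.9$, simultaneously for all $1\le m\le d$,*
$$H(\hat Q,P_m)\le\Lambda^{Cq}\varepsilon_q.$$

The proof is in Appendix D.

**Cumulants:** Theorem 2.1 follows from a deterministic statement about the generation stage. A law has *Poincaré constant at most $K$* if $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$.

**Theorem 2.2.** *Run steps 4–6 with arbitrary symmetric tensors $\hat\kappa_1,\dots,\hat\kappa_q$, and put*
$$\mathcal E=\frac{\sqrt d}{m^{(q-1)/2}}+\sum_{j=1}^qm^{1-j/2}|\hat\kappa_j-\kappa_j|.$$

*(a) Let $P$ have covariance at least $I$ and Poincaré constant at most $K$. For any $\sigma\in(0,1]$, $N\ge\ell$ and $m\ge64K(q^2+\ell)$,*
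$$H\big(\hat Q,\;P_m*\mathcal N(0,\sigma^2I)\big)\le(qK)^{Cq}\mathcal E+C\ell\sqrt{dK/N}.$$

*(b) If $P\in\mathcal L_d$ and $m\le d$, the default $\sigma$ and $N$ give $H(\hat Q,P_m)\le(q\log d)^{Cq}\mathcal E$.*

The proof is in Appendix C. Applying (b) to two laws with the same tensors gives a comparison principle.

**Corollary 2.3.** *If $P,P'\in\mathcal L_d$ have the same moments up to order $q$, and $m\le d$, then*
$$H(P_m,P'_m)\le(q\log d)^{Cq}\sqrt d\;m^{-(q-1)/2}.$$

The power of $d$ does not grow with $q$. Each extra moment gains a factor $m^{-1/2}$, up to logarithms, even though $m\ll d$.

In this range $P_m$ need not resemble a Gaussian. For independent centered exponential coordinates, $\sum_aS_a^3$ has mean $2d/\sqrt m$ and standard deviation $O(\sqrt d)$.

**Polynomial scores:** The standard Edgeworth expansion writes the density of $S$ as a small perturbation of a Gaussian density, which the example above rules out. We approximate the *score*, the gradient of the log-density, instead. Lemma C.3 shows that a polynomial field of degree $k$ approximates it with $L^2$ error about $\sqrt d\,(8k\sqrt{K/m})^k$. This holds along the whole diffusion, down to exponentially small noise. The gain comes from mixing, and the Gaussian noise is needed only to make the score square-integrable.

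## 3 Optimizing the Mixup Degree

We now optimize over all private mechanisms. Let $\mathcal R(n,d,m,\mu)$ be the infimum of the $\alpha>0$ for which some $\mu$-GDP mechanism has the following property. For every $P\in\mathcal L_d$, given $n$ i.i.d. records from $P$, it outputs a law $\hat Q$ with $H(\hat Q,P_m)\le\alpha$ with probability at least $0.9$. Its running time is unrestricted.

### 3.1 Main Results

**Theorem 3.1.** *For every integer $q\ge2$ there is $c_q>0$ such that the following holds. If $d\ge1/c_q$, $1\le m\le d$, $0<\mu\le1$ and $d^{q-1/2}\le\mu n\le d^{q+1/2}$, then*
$$\min\{1/4,\;c_q\varepsilon_q\}\le\mathcal R(n,d,m,\mu)\le\Lambda^{Cq}\varepsilon_q.$$

*Proof.* The upper bound is Theorem 2.1. For the lower bound we apply Theorem 4.1(a) twice. At order $q$ it gives the second term of (1), because $d^q/(\mu n)\le\sqrt d$. At order $q+1$ it gives the first term, because $d^{q+1}/(\mu n)\ge\sqrt d$. ∎

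Suppose $T$ records are to be released. An error of $1/(10\sqrt T)$ per record puts the whole release within Hellinger distance $1/10$ of $T$ independent noise-free mixtures. Accordingly, let $m^*$ be the smallest degree with $\mathcal R\le1/(10\sqrt T)$. Solving (1) for $m$ gives the next result.

**Corollary 3.2.** *Let $q\ge3$, let $d,n,\mu$ be as in Theorem 3.1, and put*
$$m_0=\max\Big\{(dT)^{\frac1{q-1}},\ \Big(\frac{d^q\sqrt T}{\mu n}\Big)^{\frac2{q-2}}\Big\}.$$
*If $\Lambda^Cm_0\le d$, then $c_qm_0\le m^*\le\Lambda^Cm_0$, after decreasing $c_q$ if necessary.*

### 3.2 Discussion

Take $T=\mu=1$ and $n=d^\beta$ with $\beta>5/2$. Then
$$m^*=d^{a(\beta)+o(1)},\qquad a(\beta)=\max\Big\{\frac1{q-1},\frac{2(q-\beta)}{q-2}\Big\},\qquad q=\lfloor\beta+\tfrac12\rfloor.$$

The exponent alternates between slopes and plateaus. On a slope, extra records improve the private estimate of the $q$-th cumulant. On a plateau, that estimate is already good enough, while the next cumulant is still out of reach. For instance, $m^*$ stays at $d^{1/2+o(1)}$ from $n=d^{2.75}$ to $n=d^{3.5}$.

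**Features.** Theorem 2.2(a) does not require log-concavity, or even a density. A Poincaré inequality passes through any Lipschitz feature extractor. The generation stage therefore applies to such features whenever their covariance is bounded below.

**Labels.** Suppose there is a fixed number of classes with public proportions $\pi_c$, and each class has its own sample from a law in $\mathcal L_d$. Estimate the cumulants of each class once. The samples are disjoint, so this is $\mu$-GDP.

To release a labeled record, draw multinomial counts $(m_c)$, generate $S_c$ at degree $m_c$, and output $\big(\sum_c\sqrt{m_c}S_c/m,\ (m_c/m)_c\big)$. The squared Hellinger error is at most the sum of the squared class-wise bounds at degrees $m\pi_c/2$, plus $\sum_ce^{-m\pi_c/8}$.

### 3.3 Comparison with Theorem 3.1 in Li et al. (2022)

Li et al. bound the error of one estimator, applied to one mechanism, in fixed dimension. Their bound is smallest at $m\asymp n/\sqrt T$. Our theorem concerns the full distribution and has a matching lower bound over all mechanisms. The objectives differ, so the two results do not conflict.

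To compare the mechanisms, take the clipping radius of DPFMix to be at least $\sqrt d$, the typical norm of a record. With the calibration in their Lemma C.3 and $\mu\le1$, each coordinate of $S$ receives noise of variance at least
$$\frac{d}{m\log(1+n^2)}.$$
The signal has variance at most $8$. For $m=d^a$ with $a<1$ and polynomial $n$, the noise dominates by a power of $d$. At the same degree, Algorithm 1 has vanishing Hellinger error once $n$ is a large enough polynomial.

## 4 Attacking Private Generators

An accurate generator must encode the $q$-th cumulant tensor, which has order $d^q$ free entries. An attacker can correlate this information with individual records. This gives the following lower bounds.

**Theorem 4.1.** *For every integer $q\ge2$ there is $c_q>0$ such that the following hold for $d\ge1/c_q$, $m\ge1$ and $0<\mu\le1$.*

*(a) For all $n$,*
$$\mathcal R(n,d,m,\mu)\ge\min\Big\{\frac14,\ c_q\,m^{1-q/2}\min\Big(\sqrt d,\frac{d^q}{\mu n}\Big)\Big\}.$$

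*(b) Suppose $m^{q-2}\le c_qd$. Let a $\mu$-GDP mechanism output a single vector whose law, averaged over the data, is within total variation $1/2$ of $P_m$ for every $P\in\mathcal L_d$. Then $\mu n\ge c_qd^{q/2}m^{1-q/2}$.*

The proof is in Appendix E. If $m=d^{o(1)}$, part (b) applies for every fixed $q$, so no polynomial sample size is enough. If $m=d^a$ with $0<a\le1$, Theorem 2.1 with $q=\lfloor1/a\rfloor+2$ shows that a polynomial sample size is enough.

## 5 Conclusion

We determined, up to logarithms, how much mixing is needed before mixup of log-concave data can be reproduced privately. Any fixed power of the dimension suffices with polynomial resources, and nothing smaller does.

The result is theoretical. The sample sizes are far above those of standard image benchmarks, and the lower bound shows that this is unavoidable on $\mathcal L_d$. We have not treated ill-conditioned covariances, and we do not claim that the exponent in Theorem 4.1(b) is sharp.

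## A Related Works

### A.1 Private Data Release

Private sampling has been studied for finite, product and Gaussian families (Raskhodnikova et al., 2021; Ghazi et al., 2023). For nonparametric targets, the known rates have exponents that deteriorate with $d$. This is true of synthetic data for smooth queries (Ding et al., 2026), and even of non-private log-concave estimation (Diakonikolas et al., 2017). We know of no earlier polynomial sample bound for learning $P_m$ in total variation for all $m=d^a$, with or without privacy.

### A.2 Sums under a Poincaré Inequality

Artstein et al. (2004) and Johnson and Barron (2004) obtained entropic central limit theorems from a spectral gap. High-dimensional versions include Courtade et al. (2019), Deng et al. (2026) and the preprint arXiv:2612.22618. Bobkov et al. (2013) give expansions in fixed dimension.

The closest result to Corollary 2.3 is due to Fathi (2018). He obtains the rate $\sqrt d\,m^{-(q-1)/2}$ in a Zolotarev distance, when the first $q$ moments are those of a Gaussian. All these works compare a sum with a Gaussian. Here both laws may be almost singular to every Gaussian, and the distance is Hellinger.

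Appendix C.1 extends the projection idea of Johnson and Barron from the first level of the Hoeffding decomposition to all levels. The iterated Poincaré inequality in Lemma C.5 is also used by Fathi.

### A.3 Diffusions and Attacks

Step 6 discretizes Eldan's (2013) stochastic localization, and step 4 is score matching (Hyvärinen, 2005). Polynomial approximation of scores has been used to learn Gaussian mixtures (Gatmiry et al., 2024; Chen et al., 2024). Lemma E.2 is a version of the fingerprinting method (Bun et al., 2014; Kamath et al., 2022; Cai et al., 2023).

## B Tools

We use the inequalities $H^2\le\mathrm{TV}$ and $H^2\le\mathrm{KL}$.

A law with Poincaré constant at most $K$ has moments of all orders and covariance at most $KI$. Poincaré constants are subadditive under independent sums. Hence $P_m$ has constant at most $K$ whenever $P$ does.

Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. We use three published facts. The last two are also stated in Meckes and Meckes (2013, Proposition 10 and Lemma 9).

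- **(B1)** The Poincaré constant of $X$ is at most $C\log d$ (Klartag, 2023).
- **(B2)** $\mathbb P(|X|\ge t)\le e^{-ct}$ for $t\ge C\sqrt d$, and $(\mathbb E|X|^p)^{1/p}\le C\max(\sqrt d,p)$ for $p\ge1$ (Paouris, 2006).
- **(B3)** $\mathrm{TV}(X,X+tZ)\le Cdt$ for $t>0$ (Eldan and Klartag, 2008).

We also use the following bound of Reeves and Pfister (2025, Lemma 2 and the proof of Theorem 1).

- **(B4)** Let $S$ have finite second moment, and let $W_t=tS+B_t$, where $B$ is an independent Brownian motion. Put $\mathsf m(t)=\mathbb E|S-\mathbb E[S|W_t]|^2$. For any drifts with $\mathbb E|f_{t_i}(W_{t_i})|^2<\infty$, the chain in step 6 satisfies
$$2\,\mathrm{KL}(W_{t_N}\|z_N)\le\sum_{i<N}\delta_i\big(\mathsf m(t_i)-\mathsf m(t_{i+1})\big)+\sum_{i<N}\delta_i\,\mathbb E\big|f_{t_i}(W_{t_i})-\mathbb E[S|W_{t_i}]\big|^2.$$

## C Proof of Theorem 2.2

A *test function* is a smooth function that, together with all its derivatives, grows at most polynomially. We write $\|\cdot\|$ for the $L^2$ norm of a random quantity.

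Note that $K\ge1$. Assume $m\ge64k^2K$, and put
$$\theta=2\sqrt{kK/m},\qquad\vartheta=2\sqrt k\,\theta=4k\sqrt{K/m}\le\tfrac12.$$

### C.1 Hoeffding Levels of a Function of a Sum

Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered, with covariance at least $I$ and Poincaré constant at most $K$. Put $U=\sum_i\xi_i$, and let $\mathbb E_i$ integrate out $\xi_i$. For a scalar or vector test function $g$, define
$$g_j(\xi_1,\dots,\xi_j)=\prod_{i\le j}(1-\mathbb E_i)\prod_{i>j}\mathbb E_i\;g(U).$$
This kernel is symmetric and has mean zero in each variable. The Hoeffding decomposition gives
$$\mathbb E[g(U)f(U)]=\sum_j\binom mj\mathbb E[g_jf_j].$$

For scalar $g$, let $g_j^{\rm lin}$ be the orthogonal projection of $g_j$ onto the multilinear forms $A[\xi_1,\dots,\xi_j]$. For $j=0$ these forms are the constants. Define nonnegative numbers by
$$h_j^2=\binom mj\|g_j\|^2,\quad\lambda_j^2=\binom mj\|g_j^{\rm lin}\|^2,\quad r_j^2=h_j^2-\lambda_j^2,\quad b_j^2=K\binom mj\|(\nabla g)_j\|^2.$$
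Then $r_0=0$, $\sum_jh_j^2=\|g(U)\|^2$ and $\sum_jb_j^2=K\|\nabla g(U)\|^2$.

**Lemma C.1.** *For $1\le j\le m$,*
$$r_j\le\sqrt j\,b_j,\qquad b_{j-1}\le\sqrt{\frac{Kj}{m-j+1}}\,(h_j+b_j).\tag{2}$$
*The square root in the second inequality is at most $\theta$ when $j\le2k$.*

*Proof.* Differentiating the definition of $g_j$ gives
$$\nabla_{\xi_1}g_j=(\nabla g)_j(\xi_1,\dots,\xi_j)+(\nabla g)_{j-1}(\xi_2,\dots,\xi_j).\tag{3}$$
Put $e=g_j-\langle\xi_1,(\nabla g)_{j-1}(\xi_2,\dots,\xi_j)\rangle$. Then $\mathbb E_1e=0$ and $\nabla_{\xi_1}e=(\nabla g)_j$. The Poincaré inequality in $\xi_1$ gives $\|e\|\le\sqrt K\|(\nabla g)_j\|$.

Since $\operatorname{Cov}\xi_1\succeq I$,
$$\|(\nabla g)_{j-1}\|\le\|g_j-e\|\le\|g_j\|+\sqrt K\|(\nabla g)_j\|.$$
Multiplying by $\sqrt{K\binom m{j-1}}$ proves the second inequality.

Let $\Pi_i$ be the orthogonal projection onto functions that are linear in $\xi_i$. These projections commute, and $g_j^{\rm lin}=\Pi_1\cdots\Pi_jg_j$. By symmetry,
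$$\|g_j-g_j^{\rm lin}\|^2\le\sum_{i\le j}\|g_j-\Pi_ig_j\|^2\le j\|e\|^2.$$
This proves the first inequality. ∎

The next lemma is the core of the argument. It shows that a function orthogonal to low-degree polynomials has geometrically small weight on the low Hoeffding levels.

**Lemma C.2.** *Suppose $g(U)$ is orthogonal to all polynomials in $U$ of degree at most $k$. Then $\lambda_1=0$, and $b_{l-1}\le2\vartheta b_l$ for $1\le l\le k$.*

*Proof.* If $F$ is a polynomial of degree at most $l$, then $F_j=0$ for $j>l$, and $F_l=\nabla^lF[\xi_1,\dots,\xi_l]$. Every symmetric multilinear form arises in this way.

Fix $l\le k$. There is a polynomial $F$ of degree at most $l$ with
$$F_l=g_l^{\rm lin},\qquad F_i^{\rm lin}=0\quad(i<l).$$
To construct it, choose the top-degree part first. Then subtract polynomials of degrees $l-1,\dots,0$ to remove the lower multilinear parts. Each subtraction leaves the higher levels unchanged.

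We have $h_l(F)=\lambda_l(g)$ and $b_l(F)=0$. For $i<l$ we have $h_i(F)=r_i(F)$, so (2) gives
$$h_i(F)+b_i(F)\le(1+\sqrt k)\,b_i(F)\le\vartheta\big(h_{i+1}(F)+b_{i+1}(F)\big).$$
Hence $h_i(F)\le\vartheta^{l-i}\lambda_l(g)$.

From now on all quantities refer to $g$. By orthogonality,
$$0=\mathbb E[g(U)F(U)]=\lambda_l^2+\sum_{i<l}\binom mi\mathbb E\big[(g_i-g_i^{\rm lin})F_i\big].$$
Cauchy–Schwarz gives $\lambda_l\le\sum_{i<l}\vartheta^{l-i}r_i$. In particular, $\lambda_1=0$.

Using $h_l\le\lambda_l+r_l$ and (2), we obtain
$$b_{l-1}\le\theta(\lambda_l+r_l+b_l)\le\vartheta b_l+\vartheta\sum_{i<l}\vartheta^{l-i}b_i.$$
We now induct on $l$. Since $2\vartheta\le1$, the earlier cases give $b_0\le\dots\le b_{l-1}$. The last term is then at most $\frac{\vartheta^2}{1-\vartheta}b_{l-1}\le\frac12b_{l-1}$. Therefore $b_{l-1}\le2\vartheta b_l$. ∎

### C.2 The Score Is Nearly a Polynomial

Assume the hypotheses of part (a). Fix $0<t\le\sigma^{-2}$, and let
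$$\rho=\frac t{1+t},\qquad Y=\frac{W_t}{\sqrt{t(1+t)}}=\sqrt\rho\,S+\sqrt{1-\rho}\,Z.$$
We may write $Y=\mathbb EY+U/\sqrt m$, where
$$\xi_i=\sqrt\rho\,(X_i-\mathbb EX_i)+\sqrt{1-\rho}\,Z_i$$
and the $Z_i$ are independent standard Gaussians. These $\xi_i$ satisfy the assumptions of Section C.1.

Let $s$ be the score of $Y$. It lies in $L^2$, and $\mathbb E[s(Y)f(Y)]=-\mathbb E\nabla f(Y)$ for test functions $f$. Let $u$ be the orthogonal projection of $s$ onto $\mathcal V_k$ under the law of $Y$.

**Lemma C.3.** $\|s-u\|\le12\sqrt{\rho kKd}\,(2\vartheta)^k$.

*Proof.* Let $f$ be a test function with $\|f(Y)\|=1$ that is orthogonal to polynomials of degree at most $k$. Such functions are dense in the unit sphere of that orthogonal complement, as one sees by projecting $C_c^\infty$. Summing over the $d$ components of $s$, it suffices to prove
$$|\mathbb E\nabla f(Y)|\le12\sqrt{\rho kK}\,(2\vartheta)^k.\tag{4}$$
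Write $f(Y)=g(U)$, so that every $h_j\le1$.

*A crude bound at a high level.* Let $J=\lfloor m/(5K)\rfloor$, so that $J\ge k+1+\ell$. By (3) and Gaussian integration by parts,
$$(\nabla g)_J=\mathbb E_1\nabla_{\xi_1}g_{J+1}=(1-\rho)^{-1/2}\,\mathbb E_1[Z_1g_{J+1}].$$
Bessel's inequality gives
$$b_J\le(1-\rho)^{-1/2}\sqrt{\frac{K(J+1)}{m-J}}\,h_{J+1}\le e^{\ell/2}.$$

*Descent to level $k$.* For $j\le J$, inequality (2) gives $b_{j-1}\le\frac12(1+b_j)$. Hence
$$b_{k+1}\le1+2^{-(J-k-1)}e^{\ell/2}\le2,\qquad b_k\le\theta(h_{k+1}+b_{k+1})\le3\theta.$$

*Descent to level $0$.* Lemma C.2 now yields
$$|\mathbb E\nabla f(Y)|=\sqrt{m/K}\,b_0\le6\sqrt k\,(2\vartheta)^k,\qquad h_1=r_1\le b_1\le3\theta(2\vartheta)^{k-1}\le(2\vartheta)^k.$$
The first bound proves (4) when $\rho\ge1/2$.

Suppose $\rho<1/2$, and let $v$ be a unit vector. Since $f(Y)$ is orthogonal to $\langle v,Y\rangle$,
$$(1-\rho)\,\mathbb E\,\partial_vf(Y)=\sqrt{1-\rho}\;\mathbb E[f(Y)\langle v,Z\rangle]=-\sqrt\rho\;\mathbb E[f(Y)\langle v,S\rangle].$$
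The last expectation equals $\sqrt m\,\mathbb E[g_1(\xi_1)\langle v,X_1-\mathbb EX_1\rangle]$, whose absolute value is at most $\sqrt Kh_1$. This proves (4). ∎

### C.3 Stability under Errors in the Cumulants

**Lemma C.4.** *For any tensor-valued polynomial $F$ of degree at most $2k$, evaluated at $Y$,*
$$\|\nabla F\|\le4\sqrt k\,\|F\|,\qquad\|F\|_{L^4}^2\le\Gamma\|F\|^2,\qquad\text{where }\Gamma=2(64kK)^{2k}.$$

*Proof.* For a scalar polynomial, $b_j=0$ for $j\ge2k$. So (2) gives $b_j\le\sum_{l>j}\theta^{l-j}h_l$. Young's convolution inequality yields
$$\sqrt{K/m}\,\|\nabla F\|=\Big(\sum_jb_j^2\Big)^{1/2}\le2\theta\|F\|.$$
This is the first claim, and it extends componentwise.

Next, the Poincaré inequality for $|F|^2$ gives
$$\|F\|_{L^4}^4\le\|F\|^4+4K\|F\|_{L^4}^2\|\nabla F\|_{L^4}^2.$$
Thus $\|F\|_{L^4}^2\le\|F\|^2+4K\|\nabla F\|_{L^4}^2$. Iterating and using the first claim bounds this by $\sum_{l\le2k}(64kK)^l\|F\|^2$. ∎

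**Lemma C.5.** *For $j\ge1$, $|\kappa_{j+1}|\le j!\,K^{(j+1)/2}\sqrt d$.*

*Proof.* Given a symmetric tensor $A$ of order $j$, choose a polynomial $F$ with $\nabla^jF=A$ and $\mathbb E\nabla^lF(X)=0$ for all $l<j$. Applying the Poincaré inequality $j$ times gives $\|F(X)\|\le K^{j/2}|A|$.

For each coordinate $a$, the standard cumulant expansion gives
$$\mathbb E[X_aF(X)]=\sum_{l\ge0}\frac{\langle\kappa_{l+1}(a,\cdot),\mathbb E\nabla^lF(X)\rangle}{l!}=\frac{\langle\kappa_{j+1}(a,\cdot),A\rangle}{j!}.$$
Since $F(X)$ is centered, the left side is at most $\sqrt K\,\|F(X)\|$. Therefore $|\kappa_{j+1}(a,\cdot)|\le j!K^{(j+1)/2}$. Sum the squares over $a$. ∎

**Lemma C.6.** *Suppose $|L_tF-\mathbb EF(Y)|\le\Delta\|F\|$ for all polynomials $F$ of degree at most $2k$, and $\Gamma\Delta\le1/2$. Then*
$$\|\hat u_t-s\|\le2\|u-s\|+8\sqrt k\,\Delta.$$

*Proof.* By Riesz representation, $L_tF=\mathbb E[(1+\varphi)F]$ for a polynomial $\varphi$ of degree at most $2k$ with $\|\varphi\|\le\Delta$. For $w\in\mathcal V_k$, Lemma C.4 gives
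$$L_t|w|^2\ge(1-\Gamma\Delta)\|w\|^2\ge\tfrac12\|w\|^2.$$
So the system in step 4 has a unique solution.

Take $w=u-\hat u_t$. The definition of $u$ gives $\mathbb E[\langle u,w\rangle+\operatorname{div}w]=0$. Using the equation for $\hat u_t$, and then integrating by parts,
$$\tfrac12\|w\|^2\le L_t[\langle u,w\rangle+\operatorname{div}w]=\mathbb E\big[\varphi(\langle u,w\rangle+\operatorname{div}w)\big]=\mathbb E[\varphi\langle u-s,w\rangle]-\mathbb E\langle\nabla\varphi,w\rangle.$$
By Hölder's inequality and Lemma C.4, the right side is at most $\big(\Gamma\Delta\|u-s\|+4\sqrt k\Delta\big)\|w\|$. Hence $\|w\|\le\|u-s\|+8\sqrt k\Delta$, and the triangle inequality finishes the proof. ∎

### C.4 Completing the Proof

*Part (a).* Set $\hat\kappa_j=0$ for $j>q$. The $j$-th cumulant of $Y$ is $\rho^{j/2}m^{1-j/2}\kappa_j$, plus $(1-\rho)I$ when $j=2$. For a polynomial $F$ of degree at most $2k$, the relation between moments and cumulants therefore gives
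$$L_tF=\mathbb E\big[(e^{\mathcal D}F)(Y)\big],\qquad\mathcal D=\sum_{j=1}^{2k}\frac{\rho^{j/2}m^{1-j/2}}{j!}\langle\hat\kappa_j-\kappa_j,\nabla^j\rangle.$$

On these polynomials, $\|\nabla^jF\|\le(4\sqrt k)^j\|F\|$ by Lemma C.4. Lemma C.5 controls the terms with $j>q$. So the operator norm of $\mathcal D$ satisfies
$$\|\mathcal D\|\le\sqrt\rho\,(qK)^{Cq}\mathcal E.$$

We may assume $(qK)^{Cq}\mathcal E\le1/(4\Gamma)$. Otherwise the theorem holds with a larger constant, since $H\le1$. Then $\|e^{\mathcal D}-1\|\le2\|\mathcal D\|$, and Lemma C.6 applies with $\Delta=2\|\mathcal D\|$. Together with Lemma C.3, it gives
$$\|\hat u_t-s\|\le\sqrt\rho\,E,\qquad E=(qK)^{Cq}\mathcal E.$$

Tweedie's formula states that $\mathbb E[S|W_t]=\rho^{-1/2}\big(Y+(1-\rho)s(Y)\big)$. Therefore
$$\mathbb E\big|f_t(W_t)-\mathbb E[S|W_t]\big|^2\le E^2/(1+t)^2.$$
The same bound holds at $t=0$, where the left side is $m|\hat\kappa_1-\kappa_1|^2$.

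We now apply (B4). Put $\gamma=e^{\ell/N}-1\le2\ell/N\le2$, so that $\delta_i=\gamma(1+t_i)$. The second sum in (B4) is at most
$$E^2\gamma\sum_{i\ge0}(1+\gamma)^{-i}\le3E^2.$$
Comparison with the best linear estimator gives $\mathsf m(t)\le dK/(1+t)$. By summation by parts, the first sum in (B4) is at most
$$\delta_0\,\mathsf m(0)+\sum_{1\le i<N}(\delta_i-\delta_{i-1})\,\mathsf m(t_i)\le\gamma dK(1+\gamma N)\le CdK\ell^2/N.$$
Finally, $W_{t_N}/t_N$ has law $P_m*\mathcal N(0,\sigma^2I)$. This proves (a).

*Part (b).* By (B1) we may take $K=C\log d$. Also $\ell\le5q\log d$.

If $m<64K(q^2+\ell)$, then $\mathcal E\ge(q\log d)^{-Cq}$ and the claim is trivial. Otherwise (a) applies. Its second term is at most $C\sqrt{\ell K}\,d^{(1-q)/2}\le C\sqrt{\ell K}\,\mathcal E$.

It remains to remove the smoothing. Whitening turns $S$ into an isotropic log-concave vector $S'$. It turns $\sigma Z$ into an independent vector $\zeta$ with $\mathbb E|\zeta|\le\sigma\sqrt d$. Add independent $\mathcal N(0,t^2I)$ noise to both $S'$ and $S'+\zeta$. By (B3) and the triangle inequality,
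$$\mathrm{TV}(S',S'+\zeta)\le Cdt+\sigma\sqrt d/t.$$
With $t=d^{-q}$ this is at most $Cd^{1-q}\le C\mathcal E^2$. Since $H^2\le\mathrm{TV}$, part (b) follows. ∎

## D Proof of Theorem 2.1

*Privacy.* Replacing one record changes the $j$-th clipped moment by at most $2R^j/n$. Each of the $q$ releases is thus $(\mu/\sqrt q)$-GDP, and their composition is $\mu$-GDP (Dong et al., 2022). Everything else is post-processing.

*Accuracy.* By (B2), $\mathbb E|X|^{2q}\le R^{2q}$, and no record is clipped with probability at least $0.99$. Without clipping, the mean squared error of $\hat M_j$ is at most
$$R^{2j}\Big(\frac1n+\frac{4qd^j}{(\mu n)^2}\Big).$$
By Markov's inequality and a union bound, with probability at least $0.9$, for all $j\le q$,
$$|\hat M_j-M_j|\le R^je_j,\qquad e_j=10q\Big(\frac1{\sqrt n}+\frac{d^{j/2}}{\mu n}\Big).$$
This event does not depend on $m$.

Both $e_j$ and $m^{1-j/2}d^{j/2}$ are nondecreasing in $j$, and the latter is at least $1$. Moreover $\sqrt{d^q/n}\le1+d^q/(\mu n)$ and $1\le\sqrt{d/m}$. Therefore
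$$e_j\le m^{1-j/2}d^{j/2}e_j\le20q\,\varepsilon_q.$$
We may assume $20q\varepsilon_q\le1$, since otherwise the claim is trivial.

The moment–cumulant formula is a sum over the partitions $\mathcal P$ of $\{1,\dots,j\}$:
$$\kappa_j=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{B\in\mathcal P}M_{|B|}.$$
Its coefficients have absolute sum at most $j^j$, and $|M_i|\le R^i$. Since $e_j\le1$, we get $|\hat\kappa_j-\kappa_j|\le(2jR)^je_j$.

Hence $\mathcal E\le\Lambda^{Cq}\varepsilon_q$, and Theorem 2.2(b) completes the proof. ∎

## E Proof of Theorem 4.1

In this appendix, constants may depend on $q$, and $d$ is large in terms of $q$.

### E.1 A Hard Family

Let $d_0=\lfloor d/q\rfloor$ and $\nu=d_0^q$. For $x=(x^1,\dots,x^q)\in(\mathbb R^{d_0})^q$, put
$$\Phi(x)=x^1\otimes\dots\otimes x^q\in\mathbb R^\nu.$$
Let $\|\eta\|_{\rm inj}$ be the maximum of $\langle\eta,\Phi(x)\rangle$ over unit vectors $x^1,\dots,x^q$. Define the compact convex set
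$$\Theta=\big\{\eta\in\mathbb R^\nu:\|\eta\|_{\rm inj}\le d_0^{1-q/2}/(q2^q)\big\}.$$
For $\eta\in\Theta$, define
$$p_\eta(x)\propto\exp\big(-|x|^2/2+\langle\eta,\Phi(x)\rangle\big)\prod_j\mathbf 1\{|x^j|\le2\sqrt{d_0}\}.$$
Let $p_{\eta,m}$ be its mixup law. Put $\Psi(\eta)=\mathbb E_{p_\eta}\Phi$ and $V=2^qq!$.

**Lemma E.1.** *Let $\eta,\eta'\in\Theta$.*

1. *The law $p_\eta$ is centered and log-concave, with covariance between $I/4$ and $2I$.*
2. *Under $p_{\eta,m}$, the statistic $\Phi$ has mean $m^{1-q/2}\Psi(\eta)$ and covariance at most $VI$.*
3. *$\langle\Psi(\eta)-\Psi(\eta'),\eta-\eta'\rangle\ge2^{-q}|\eta-\eta'|^2$. Also $\Psi(0)=0$ and $|\Psi(\eta)|\le V|\eta|$.*
4. *If $H=H(p_{\eta,m},p_{\eta',m})\le1/2$, then $|\eta-\eta'|\le Cm^{q/2-1}H$.*

*Proof.* We begin with three observations.

First, on the support, the Hessian of $\langle\eta,\Phi\rangle$ has norm at most $q\|\eta\|_{\rm inj}(2\sqrt{d_0})^{q-2}\le1/4$. So $p_\eta$ is strongly log-concave. By the Brascamp–Lieb inequality its Poincaré constant is at most $2$, and the same holds for $p_{\eta,m}$.

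Second, both laws are invariant under changing the signs of any two blocks. Hence the tensor product of any nonempty proper subset of the blocks has mean zero.

Third, under $p_\eta$ and given the other blocks, $x^j$ is $\mathcal N(w,I)$ conditioned on the ball of radius $2\sqrt{d_0}$, with $|w|\le\sqrt{d_0}/2$. The conditioning removes mass at most $e^{-d_0/8}$. By Cauchy–Schwarz, the conditional covariance is at least $I/2$ for large $d_0$.

*Item 1.* Only the lower bound on the covariance remains. For $q\ge3$ the blocks are uncorrelated, so the third observation gives $I/2$. For $q=2$ it gives $\operatorname{Var}\langle v,x\rangle\ge\frac12\max_j|v^j|^2\ge|v|^2/4$.

*Item 2.* Expand $\Phi$ of a normalized sum by multilinearity. By the second observation, only the $m$ terms that use a single summand have nonzero mean. This gives the formula for the mean.

For $F=\langle A,\Phi\rangle$, all derivatives of orders $1,\dots,q-1$ have mean zero. Iterating the Poincaré inequality gives $\operatorname{Var}F\le2^q|\nabla^qF|^2=V|A|^2$.

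*Item 3.* Apply the third observation to one block at a time:
$$\operatorname{Var}_{p_\eta}\langle A,\Phi\rangle\ge\tfrac12\,\mathbb E|A(x^1,\dots,x^{q-1},\cdot)|^2\ge\dots\ge2^{-q}|A|^2.$$
The Jacobian of $\Psi$ is $\operatorname{Cov}_{p_\eta}\Phi$, so it lies between $2^{-q}I$ and $VI$. Integrate it along segments in $\Theta$. At $\eta=0$ the blocks are independent and centered, so $\Psi(0)=0$.

*Item 4.* Take $A=(\eta-\eta')/|\eta-\eta'|$. The two means of $F=\langle A,\Phi\rangle$ differ by some $\delta\ge2^{-q}m^{1-q/2}|\eta-\eta'|$. Center $F$ at the midpoint of these means. Cauchy–Schwarz gives $\delta^2\le H^2(8V+2\delta^2)$. For $H\le1/2$, this implies $\delta\le4\sqrt VH$. ∎

Append $d-qd_0$ independent standard Gaussian coordinates, and multiply the whole vector by $2$. By item 1, the resulting law lies in $\mathcal L_d$. This operation preserves Hellinger distances within the family, and it can be applied record by record. We suppress it below.

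### E.2 Fingerprinting

Let $\pi$ be the Euclidean projection onto $\Theta$. Draw $\eta\sim\mathcal N(0,\tau^2I_\nu)$, and then draw $X_1,\dots,X_n$ i.i.d. from $p_{\pi(\eta)}$.

**Lemma E.2.** *Let $v\in\mathbb R^\nu$, with $|v|\le1$, be the output of a $\mu$-GDP mechanism, where $\mu\le1$. Then $G=\langle v,\eta\rangle/\tau$ satisfies*
$$\mathbb EG_+\le2+C\tau\mu n.$$

*Proof.* Let $\phi(z)=z_+^2/(1+z_+^2)$. Then $0\le\phi\le1$, $0\le\phi'\le1$ and $z\phi(z)\ge z_+-1$.

The vector field $\eta\mapsto\mathbb E[\phi(G)v\mid\eta]$ is bounded and Lipschitz. Gaussian integration by parts gives
$$\mathbb E[G\phi(G)]=\mathbb E\big[\phi'(G)|v|^2\big]+\tau\sum_{i=1}^n\mathbb E\psi_i,$$
where
$$\psi_i=\big\langle\phi(G)\,D\pi(\eta)v,\ \Phi(X_i)-\Psi(\pi(\eta))\big\rangle.$$
The Jacobian $D\pi$ exists almost everywhere and has operator norm at most $1$.

Fix $\eta$ and $i$. Run the mechanism with $X_i$ replaced by an independent copy, and define $\psi_i'$ from this output and the original $X_i$. By independence and Lemma E.1, $\mathbb E\psi_i'=0$ and $\mathbb E\psi_i'^2\le V$.

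Given both datasets, the two output laws are a common post-processing of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, by Blackwell's theorem (see Dong et al., 2022). Their $\chi^2$-divergence is therefore at most $e^{\mu^2}-1\le2\mu^2$. Cauchy–Schwarz gives $\mathbb E\psi_i\le\mu\sqrt{2V}$, which proves the lemma. ∎

Put $r=\tau\sqrt\nu$. A standard net argument gives $\mathbb E\|\eta\|_{\rm inj}\le C\tau\sqrt{d_0}$. Hence there is $c_1>0$ such that, whenever $r\le c_1\sqrt d$, the following holds with probability at least $0.99$:
$$\eta\in\Theta\quad\text{and}\quad r/2\le|\eta|\le2r.\tag{5}$$

### E.3 Proof of Part (a)

Suppose a mechanism achieves error $\alpha\le1/4$. Let $\hat\eta\in\Theta$ be a measurable minimizer of $H(\hat Q,p_{\hat\eta,m})$. When $\eta\in\Theta$ and the mechanism succeeds, item 4 of Lemma E.1 gives $|\hat\eta-\eta|\le C_1\alpha m^{q/2-1}$.

Set $r=8C_1\alpha m^{q/2-1}$. If $r>c_1\sqrt d$, then $\alpha\ge c\,m^{1-q/2}\sqrt d$, as required.

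Otherwise, with probability at least $0.8$, both (5) and $|\hat\eta-\eta|\le r/8$ hold. Let $v=\hat\eta/|\hat\eta|$, with $v=0$ if $\hat\eta=0$. On that event $\langle v,\eta\rangle\ge r/4$, so $G\ge\sqrt\nu/4$. Lemma E.2 gives
$$\sqrt\nu/5\le2+Cr\mu n/\sqrt\nu.$$
Thus $r\ge c\nu/(\mu n)$, which means $\alpha\ge c\,m^{1-q/2}d^q/(\mu n)$. ∎

### E.4 Proof of Part (b)

Let $L$ be a large constant, and set $r=Lm^{q/2-1}$. The hypothesis ensures $r\le c_1\sqrt d$ when $c_q$ is small enough.

Fix $\eta$ satisfying (5), and first suppose $Y\sim p_{\eta,m}$. By Lemma E.1, $\langle\Phi(Y),\eta\rangle$ has mean at least $2^{-q-1}L|\eta|$ and variance at most $V|\eta|^2$. For large $d$, the same lemma gives
$$\mathbb E|\Phi(Y)|^2\le V\nu+4V^2L^2\le2V\nu.$$
By the inequalities of Chebyshev and Markov, with probability at least $0.9$,
$$\langle\Phi(Y),\eta\rangle\ge2^{-q-2}L|\eta|\quad\text{and}\quad|\Phi(Y)|\le\sqrt{40V\nu}.$$
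Let $v=\Phi(Y)/|\Phi(Y)|$, with $v=0$ if $\Phi(Y)=0$. On this event $G\ge c_2L$, where $c_2>0$ does not depend on $L$.

Now let $Y$ be the output of the mechanism. By the assumed total variation bound, the same event has probability at least $0.4$. Lemma E.2 gives
$$0.39\,c_2L\le2+C\tau\mu n.$$
Choose $L$ so that the left side is at least $3$. Then
$$\mu n\ge c/\tau=c\sqrt\nu/r\ge c_q\,d^{q/2}m^{1-q/2}.\qquad∎$$
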